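\documentclass[conference, letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\title{AoI Thresholds without Channel Sensing: The Role of the Frame Length in Status Update over Time-Correlated Fading Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor generates an update every $K$ slots and pays for each transmission over a positively correlated Gilbert-Elliott channel, which it observes only through ACK/NACK feedback. The policy that best trades \textit{age of information} (AoI) against energy is known to have a threshold in the belief on the channel. We ask whether it also has a threshold in the AoI, as it does with delayed channel sensing. The answer depends on the frame length $K$. For $K\le2$, we prove that there is an optimal policy with both thresholds, under discounted and under average cost. For every $K\ge3$, we find channels and energy prices for which transmission is strictly better in one state and suspension is strictly better when the AoI is one frame larger, with the slot index and the belief unchanged. This happens in the average cost optimality equation and for all discount factors near one. Hence, the discounted problem always has an optimal AoI-threshold policy if and only if $K\le2$. For $K=6$, the two states are recurrent, and every deterministic AoI-threshold policy is strictly suboptimal in average cost. The same construction shows that Whittle indexability can fail for every $K\ge3$.
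\end{abstract}

\section{Introduction}
The \textit{age of information} (AoI) of a status update system is the time since the freshest delivered update was generated. A sensor with a limited energy supply must decide in each slot whether the destination is stale enough to justify a transmission.

For memoryless channels, the usual answer is to transmit once the AoI exceeds a threshold \cite{ceran,nino}. This structure also underlies the Whittle index policies for multi-user systems, including those with periodic update generation \cite{kadota,nino}.

When the channel has memory and is hidden, however, a transmission also serves as a measurement. The closest work is that of Yao, Bedewy and Shroff \cite{yao}, whose model we adopt. For updates generated every $K$ slots and a Gilbert-Elliott channel, they prove a threshold in the AoI when delayed channel sensing is available, and a threshold in the \emph{belief} when it is not. They do not determine how the belief threshold depends on the AoI. Belief thresholds have since been obtained for remote estimation \cite{dutta}. Wang et al. \cite{wang} give a belief threshold and Whittle indexability for updates generated at will, which is the case $K=1$. The standard route to monotone policies through total positivity is not directly available, because the transition kernel of the age is not totally positive \cite{tp2}.

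In this paper, we ask whether, without channel sensing, a larger AoI always calls for a transmission when a smaller one does. The difficulty is that an earlier attempt need not give an earlier delivery. A NACK lowers the belief and thereby moves all later attempts. We obtain the following results for positively correlated channels.
\begin{itemize}
\item For $K\le2$, there is an optimal policy of threshold-type in both the AoI and the belief, under discounted and under average cost (Theorem \ref{short}). The energy-constrained problem is solved by mixing at most two such policies (Corollary \ref{mix}).
\item For every $K\ge3$, there is an open set of parameters on which the minimizer of the optimality equation switches from transmission to suspension as the AoI grows (Theorem \ref{long}). For the discounted problem, $K\le2$ is therefore the exact condition (Corollary \ref{iff}). For $K=6$, the switch occurs on recurrent states and so affects the average cost.
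\item For every $K\ge3$, there are channels on which a higher energy price turns a suspension into a transmission (Theorem \ref{long}). Thus, the indexability result of \cite{wang} does not extend to periodic generation.
\end{itemize}

Section \ref{model} describes the system and Section \ref{form} states the optimization problems. Section \ref{secshort} treats $K\le2$ and Section \ref{seclong} treats $K\ge3$. The lemmas are proved in the appendices.

\section{System Model}
\label{model}
Time is slotted, and $K$ consecutive slots make up a frame. A new update is generated at the start of each frame and replaces any undelivered one.

\subsection{Channel Model}
The channel is a Markov chain with a good state, in which transmissions succeed, and a bad state, in which they fail. The next slot is good with probability $p_{11}$ after a good slot and $p_{01}$ after a bad one. We assume throughout that $0<p_{01}\le p_{11}<1$. Let $\mu=p_{11}-p_{01}$ be the channel memory and $\varepsilon=(1-p_{11})/(1-\mu)$ the stationary probability of the bad state.

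\subsection{Transmission Scheduler and Age of Information}
In each slot, the scheduler transmits ($u=1$) at the cost of one unit of energy, or suspends ($u=0$). Its only channel information is the ACK/NACK of each transmission.

The AoI $\Delta\ge1$ at the start of a slot determines the index $k(\Delta)=(\Delta\bmod K)+1$ of that slot in its frame. A delivery resets the AoI to $k(\Delta)$. Otherwise, it becomes $\Delta+1$. If $\Delta<K$, the current update has been delivered and the scheduler must suspend. We call an age that is a multiple of $K$ a \emph{frame start}.

\section{Belief MDP Formulation}
\label{form}
The belief $\omega$ is the conditional probability that the current slot is good. It becomes $p_{11}$ after an ACK, $p_{01}$ after a NACK, and $\T(\omega)=p_{01}+\mu\omega$ after a suspension. Thus, $a$ slots after a NACK it equals $\omega_a$, and $a$ slots after an ACK it equals $1-\nu_a$, where
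\[
\omega_a=(1-\varepsilon)(1-\mu^a),\qquad \nu_a=\varepsilon(1-\mu^a).
\]
As in \cite{yao}, the state space $\mathcal S$ consists of the pairs $(\Delta,\omega)$ with $\omega=\T^j(p_{01})$ or $\T^j(p_{11})$ for some $0\le j<\Delta$. Let $\bar A(\pi)$ and $\bar E(\pi)$ be the long-run average AoI and energy of a policy $\pi$. Given $E_{\max}\in(0,1]$, $\lambda>0$ and $\beta\in(0,1)$, we consider the three problems of \cite{yao}.

\textit{Problem 1 (Constrained):} Minimize $\bar A(\pi)$ subject to $\bar E(\pi)\le E_{\max}$.

\textit{Problem 2 (Average cost):} Minimize the long-run average of $\Delta_t+\lambda u_t$.

\textit{Problem 3 (Discounted cost):} From every initial state, minimize $\E\sum_{t\ge1}\beta^{t-1}(\Delta_t+\lambda u_t)$.

\begin{definition}
A stationary deterministic policy $\pi$ is of \emph{threshold-type in AoI} if $\pi(\Delta,\omega)=1$ implies $\pi(\Delta+K,\omega)=1$. It is of \emph{threshold-type in belief} if $\pi(\Delta,\omega)$ is non-decreasing in $\omega$.
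\end{definition}
Ages are compared at the same slot index, exactly as in the result for delayed channel sensing \cite[Theorem 3]{yao}.

\begin{proposition}[{\cite[Proposition 1 and Lemma 1(a)]{yao}}]
\label{known}
The optimal discounted cost satisfies $V=\min_uQ(\cdot\,;u)$, with only $u=0$ allowed for $\Delta<K$, where
\begin{align}
Q(\Delta,\omega;0)&=\Delta+\beta V(\Delta+1,\T(\omega)),\label{q0}\\
Q(\Delta,\omega;1)&=\Delta+\lambda+\beta\omega V(k(\Delta),p_{11})\notag\\
&\quad+\beta(1-\omega)V(\Delta+1,p_{01}).\label{q1}
\end{align}
A policy attaining the minimum is optimal. Moreover, $V(\Delta+K,\omega)\ge V(\Delta,\omega)$.
\end{proposition}

The \emph{average cost optimality equation} (ACOE) for a pair $(g,h)$ is obtained by setting $\beta=1$, writing $h$ for $V$, and subtracting $g$ from the cost of each slot.

\begin{proposition}
\label{acoe}
As $\beta\to1$, $(1-\beta)V(1,p_{11})$ and $V-V(1,p_{11})$ converge to a solution $(g,h)$ of the ACOE. A policy attaining the minimum in the ACOE is average cost optimal, with cost $g$, and it transmits whenever $\Delta\ge2K+2\lambda/p_{01}$. The pair $(g,h)$ is continuous in $(p_{01},p_{11},\lambda)$. Both $g$ and $h(\Delta,\omega)/\Delta$ stay bounded as long as $\lambda$ and $1/p_{01}$ do.
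\end{proposition}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

\section{Threshold Structure for Short Frames}
\label{secshort}
\subsection{Main Results}
\begin{theorem}
\label{short}
Let $K\in\{1,2\}$. For every $\lambda$ and $\beta$, the discounted cost optimal policy that breaks ties in favor of transmission is of threshold-type in both AoI and belief. There is also an average cost optimal policy with both properties.
\end{theorem}

\begin{corollary}
\label{mix}
For $K\in\{1,2\}$, Problem 1 is solved by an initial random choice between at most two policies that are of threshold-type in both AoI and belief.
\end{corollary}
\begin{proof}
The policies constructed below transmit at all ages $\Delta\ge2K+2\lambda/p_{01}$. Hence, on any bounded range of $\lambda$, the optimal average cost $g(\lambda)$ is the minimum of $\bar A(\pi)+\lambda\bar E(\pi)$ over finitely many of them. Some policy has finite AoI and energy below $E_{\max}$, so $g(\lambda)-\lambda E_{\max}$ has a maximizer $\lambda^*\ge0$. If $\lambda^*=0$, the policy that is optimal just above $\lambda^*$ is feasible. Otherwise, the policies that are optimal just below and just above $\lambda^*$ have a mixture with energy $E_{\max}$. In both cases, weak duality gives optimality.
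\end{proof}

\subsection{Proof of Theorem \ref{short}}
We first turn the AoI into a continuous parameter. We then compare delivery times, and use the comparison to rule out a last parameter value at which monotonicity fails.

For $\theta\ge0$ and $\Delta\ge K$, let $V_\theta$ and $Q_\theta$ be the optimal costs when every slot up to and including the next delivery costs an extra $\theta$. They satisfy \eqref{q0} and \eqref{q1} with slot cost $\Delta+\theta$ and with the term $V(k(\Delta),p_{11})$ unchanged. The gain from transmitting is
\[
G_\theta(\Delta,\omega)=Q_\theta(\Delta,\omega;0)-Q_\theta(\Delta,\omega;1).
\]
One more frame of AoI is the same as a surcharge of $K$, so
\begin{equation}
V_\theta(\Delta\!+\!K,\cdot)=V_{\theta+K}(\Delta,\cdot),\ \
G_\theta(\Delta\!+\!K,\cdot)=G_{\theta+K}(\Delta,\cdot).\label{shift}
\end{equation}
Put $N=\lceil2K+\lambda/(\beta p_{01})\rceil$.

\begin{lemma}
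\label{single}
For every $K$, $\theta\ge0$, $\Delta\ge K$ and $\omega\ge p_{01}$:

\noindent(a) If $\Delta\ge2K+\lambda/(\beta p_{01})$, then $G_\theta(\Delta,\omega)>0$.

\noindent(b) If $G_\theta(\Delta,\omega)\ge0$ and $\omega'>\omega$, then $G_\theta(\Delta,\omega')>0$.
\end{lemma}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

Now consider a retransmission rule under which a failure at age $x$ is followed by an attempt at age $x+s(x)$. Let $R(x)=\E\beta^Y$, where $Y$ is the number of slots from a failure at age $x$ to the delivery. At state $(x,\omega)$, an immediate attempt is at least as fast, in the discounted sense, as an attempt $j$ slots later if
\begin{align}
&\omega+(1-\omega)R(x)\notag\\
&\qquad\ge\beta^j\big[\T^j(\omega)+(1-\T^j(\omega))R(x+j)\big].\label{fast}
\end{align}

\begin{lemma}
\label{speed}
Suppose that $s(x)=1$ for all large $x$, and that
\begin{equation}
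s(x+1)\ge s(x)-1,\qquad s(x+2)\le s(x)\label{gaps}
\end{equation}
for all $x$. Let $a\ge1$ be an integer.

\noindent(a) If $\max\{s(x),s(x+1)\}\le a+1$, then \eqref{fast} holds for all $j\ge1$ and $\omega\ge\omega_a$.

\noindent(b) If $\min\{s(x),s(x+1)\}\le a+1$, then \eqref{fast} holds for $j=2$ and $\omega=\omega_a$.
\end{lemma}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

The threshold in belief follows from Lemma \ref{single}(b). If $\mu=0$, the only belief is $p_{11}$, and
\[
G_\theta=\beta p_{11}[V_\theta(\Delta+1,p_{11})-V(k(\Delta),p_{11})]-\lambda
\]
increases with $\theta$. By \eqref{shift}, this gives the threshold in AoI. Assume now that $\mu>0$, so that $\omega_a$ is strictly increasing in $a$.

By Lemma \ref{single}(a), $V_\theta$ is a minimum over finitely many schedules. Hence, at each state, $G_\theta$ is continuous and piecewise affine in $\theta$, with finitely many pieces. Let $\pi_\theta$ transmit at a state when $G_{\theta'}\ge0$ there for all $\theta'$ slightly larger than $\theta$. Call $\theta$ a \emph{reversal} at a state if $G_\theta\ge0$ but $\pi_\theta=0$ there.

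Let $\Omega=\{\T^j(p_{01}),\T^j(p_{11}):0\le j<N\}$. There are finitely many reversals at states with belief in $\Omega$. Suppose that there is at least one. Let $\theta$ be the largest, and let it occur at $(x,\omega)$.

If $\omega'\in\Omega$ and $\pi_\theta(\Delta,\omega')=1$, then $G_{\theta'}(\Delta,\omega')\ge0$ for all $\theta'>\theta$, by the maximality of $\theta$. Since $K$ divides $2$, \eqref{shift} gives
\begin{equation}
\pi_\theta(\Delta,\omega')=1\ \Longrightarrow\ \pi_\theta(\Delta+2,\omega')=1.\label{two}
\end{equation}
Let $s$ be the retransmission rule of $\pi_\theta$. Then $s\le N$, and \eqref{gaps} follows from Lemma \ref{single}(b) and \eqref{two}.

Let $x+j$, $j\ge1$, be the age of the first attempt of $\pi_\theta$ from $(x,\omega)$. For surcharges slightly above $\theta$, it is optimal to continue with $\pi_\theta$ after either action. The derivative of the cost of a fixed schedule with respect to $\theta$ is the expected discounted number of slots up to the delivery. Hence, the right derivative of $G_\theta(x,\omega)$ is $\beta/(1-\beta)$ times the left side of \eqref{fast} minus its right side. At a reversal this derivative is negative, so \eqref{fast} fails. We now show that \eqref{fast} holds.

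If $\omega\ge\omega_{N-1}$, which includes all beliefs that follow an ACK, then Lemma \ref{speed}(a) applies with $a=N-1$. Otherwise, $\omega=\omega_a$ with $a\le N-2$. By Lemma \ref{single}(b) and \eqref{two}, $\pi_\theta$ transmits with beliefs $\omega_{a+1}$ and $\omega_{a+2}$ at all ages $x,x+2,x+4,\dots$. Thus, $j\le2$. One of $x+a+1$ and $x+a+2$ is among these ages, so $\min\{s(x),s(x+1)\}\le a+1$. If $j=2$, Lemma \ref{speed}(b) applies. If $j=1$, then by \eqref{two}, $\pi_\theta$ also transmits with belief $\omega_{a+1}$ at ages $x+1,x+3,\dots$. Hence, $\max\{s(x),s(x+1)\}\le a+1$, and Lemma \ref{speed}(a) applies.

This contradiction shows that there is no reversal. For $\omega\in\Omega$, therefore, $G_0(\Delta,\omega)\ge0$ implies $G_0(\Delta+K,\omega)=G_K(\Delta,\omega)\ge0$. This covers all states of $\mathcal S$ with $\Delta\le N$, and Lemma \ref{single}(a) covers the others.

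Finally, only finitely many policies arise for $\beta\ge1/2$. One of them is optimal along a sequence $\beta\to1$. By Proposition \ref{acoe}, it attains the minimum in the ACOE and is average cost optimal. \qed

\section{Failure of the Threshold Structure for Longer Frames}
\label{seclong}
\subsection{Main Results}
We call an action \emph{strictly preferred} at a state if it is the unique minimizer there in the ACOE. By Proposition \ref{acoe}, it is then the only optimal action in Problem 3 for all $\beta$ close enough to one.

\begin{theorem}
\label{long}
For every $K\ge3$, there are a state $(\Delta,\omega)\in\mathcal S$ and a nonempty open set of parameters $(p_{01},p_{11},\lambda)$, with $0<p_{01}<p_{11}<1$, on which the following hold.

\noindent(a) Transmission is strictly preferred at $(\Delta,\omega)$, and suspension is strictly preferred at $(\Delta+K,\omega)$.

\noindent(b) On the same channel, suspension is strictly preferred at $(\Delta,\omega)$ for some lower price $\lambda'\in(0,\lambda)$.

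\noindent(c) If $K=6$, no policy of threshold-type in AoI is average cost optimal.
\end{theorem}

Indexability \cite{whittle} requires that the set of states where suspension is optimal grow with $\lambda$, so (b) rules it out. Theorem \ref{short} and part (a) give the following dichotomy.

\begin{corollary}
\label{iff}
Problem 3 has an optimal policy of threshold-type in AoI for all $0<p_{01}\le p_{11}<1$, $\lambda>0$ and $\beta\in(0,1)$ if and only if $K\le2$.
\end{corollary}

\subsection{Proof of Theorem \ref{long}}
We create two ties in the limit $\varepsilon\to0$. The first is between attempting now and attempting one slot later, and it holds at two different ages. The second is between two waiting times after a delivery. For small $\varepsilon>0$, an earlier ACK is older evidence of a good channel, which makes the option of the longer wait more valuable. This benefit does not grow with the AoI. It can therefore decide the first tie at the smaller age without deciding it at the larger one.

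Define
\begin{align*}
F(x)&=\textstyle\sum_{i=1}^x(i-g)+h(k(x),p_{11}),&&x\ge0,\\
D(x)&=h(x+1,p_{01})-h(k(x),p_{11}),&&x\ge K,
\end{align*}
and $B(x,z)=\lambda+F(z)-F(x)$. Unrolling the ACOE shows that, from $(\Delta,\omega)$, the age $z\ge\max\{\Delta,K\}$ of the next attempt minimizes $F(z)+(1-\T^{z-\Delta}(\omega))D(z)$. In particular,
\begin{align}
D(x)&=\min_{z>x}\{B(x,z)+(1-\omega_{z-x})D(z)\},\label{D}\\
F(j)&=\min_{z\ge K}\{\lambda+F(z)+\nu_{z-j}D(z)\},\quad 0\le j<K.\label{Fj}
\end{align}
Also $F(0)=0$, and for every frame start $M$,
\begin{equation}
F(M+x)=F(x)+M\big(x+\tfrac{M+1}2-g\big).\label{Fshift}
\end{equation}

Let $\varepsilon\to0$ with $\mu\in(0,1)$. By Proposition \ref{acoe}, $(g,F,D)$ has limit points. At any of them, \eqref{Fj} gives $F(j)=0$ for $j<K$ and $\min_{z\ge K}F(z)=-\lambda$. Then \eqref{Fshift} gives $g=\min_M\{(M+1)/2+\lambda/M\}$ over frame starts $M\ge K$, which determines $F$. Since $D$ grows at most linearly, \eqref{D} gives
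\begin{equation}
D(x)=\min_{x=x_0<x_1<\cdots}\ \sum_{i\ge0}\mu^{x_i-x}B(x_i,x_{i+1}).\label{limit}
\end{equation}
The limit is thus unique, and $F$ and $D$ extend continuously to $\varepsilon=0$. We call \eqref{limit} the \emph{limit problem}. It is a checking problem of the kind studied in \cite{barlow}.

Fix a frame start $L$ and an integer $d\ge4$ with $L-K+2\le d\le L$. Write $\chi(a)=\sum_{i=1}^a\mu^{-i}$, so that $\omega_a=\chi(a)(\omega_{a+1}-\omega_a)$. Choose $\lambda=\lambda_0$ and $\mu=\mu_0$ such that
\begin{equation}
\lambda_0=L(L+K)/2,\qquad\chi(d-2)=d-1.\label{ties}
\end{equation}
In the limit problem, we then have
\begin{equation}
F(M+j)=M\big(j+\tfrac{M-K}2-L\big),\quad0\le j<K,\label{F0}
\end{equation}
and $F$ is minimized exactly at $L$ and $L+K$. For a frame start $M$, let $\sigma(M)=(D(M+K)-D(M))/K$. Let
\[
W=D(L)-\mu^KD(L+K),\qquad\kappa=\mu+\dots+\mu^{d-2}.
\]
Finally, fix a frame start $M_1\ge K$. Put $M_2=M_1+K$, $Z_i=M_i+L$ and $t_i=Z_i-d$.

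\begin{lemma}
\label{perturb}
Suppose that the limit problem with \eqref{ties} satisfies:
\begin{itemize}
\item C1: For $i=1,2$, the first two attempts of every optimal schedule from $(t_i,\omega_{d-2})$ are at ages $(t_i,Z_i)$ or $(t_i+1,Z_i)$.
\item C2: $D(Z_1)-M_1\sigma(Z_1)<D(L)+\kappa W$.
\end{itemize}
Then there are parameters $(\varepsilon,\mu,\lambda)$ with $\varepsilon>0$, arbitrarily close to $(0,\mu_0,\lambda_0)$, for which (a) and (b) of Theorem \ref{long} hold at $(t_1,\omega_{d-2})$.
\end{lemma}
\begin{proof}
See Appendix \ref{appC}.
\end{proof}

\begin{lemma}
\label{verify}
C1 and C2 hold for the choices in Table \ref{par}. For $K=6$, moreover, the only optimal next attempt in the limit problem after a failure at age $x\in\{6,12,18\}$ is at $x+6$. After a failure at $x\in\{24,30\}$, an attempt at $x+1$ is not optimal.
\end{lemma}
\begin{proof}
See Appendix \ref{appD}.
\end{proof}

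\begin{table}[t]
\centering
\caption{Limit parameters of the counterexamples}
\label{par}
\begin{tabular}{c|ccccc}
$K$&$L$&$d$&$\lambda_0$&$\mu_0$&$M_1$\\\hline
$3$&$9$&$9$&$54$&$\approx0.9676898$&$54$\\
$4,5$&$K$&$4$&$K^2$&$(1+\sqrt{13})/6$&$K(K-1)$\\
$\ge6$&$K$&$4$&$K^2$&$(1+\sqrt{13})/6$&$K(K-2)$
\end{tabular}
\end{table}

The states in question lie in $\mathcal S$, so the two lemmas give (a) and (b). The inequalities are strict and hence persist on an open set.

For (c), we have $t_1=26$ and $t_2=32$. The strict comparisons in Lemma \ref{verify} persist near the limit. Consider a policy that uses minimizers of the ACOE, started from $(1,p_{11})$. Its first attempt is at age $6$ or $12$. With positive probability, it then fails at $12$, $18$, $24$, $26$ and $30$. It thus transmits at $(26,\omega_2)$ and suspends at $(32,\omega_2)$.

Now let $\pi$ be stationary and deterministic, with average cost $g$. As this cost is finite, the chain enters a positive recurrent class on which $\Delta$, and hence $h$, is integrable. On this class, the average cost exceeds $g$ by the stationary mean of the slack in the ACOE. So $\pi$ uses only minimizers there. In particular, it transmits at all large ages, and the class contains $(1,p_{11})$. The class then contains both $(26,\omega_2)$ and $(32,\omega_2)$, and $\pi$ is not of threshold-type in AoI. \qed

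\section{Conclusion}
With delayed channel sensing, AoI thresholds are optimal for every frame length \cite{yao}. We showed that without sensing they are guaranteed in the discounted problem exactly when a frame has at most two slots, and that indexability can fail for all longer frames.

The counterexamples have $p_{11}$ close to one, and we do not claim that AoI thresholds lose much there. The average cost ignores transient states, and we proved that the offending states are recurrent only for $K=6$. For the other $K\ge3$, it remains open whether some AoI-threshold policy always attains the optimal average cost by departing from the ACOE on transient states.

\appendices
\section{Proofs of Lemma \ref{single} and Proposition \ref{acoe}}
\label{appA}
\emph{Lemma \ref{single}.} Write $k=k(\Delta)$. We have
\[
G_\theta(\Delta,\omega)=\beta\omega b+\beta I(\omega)-\lambda,
\]
where $b=V_\theta(\Delta+1,p_{11})-V(k,p_{11})$ and
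\begin{align*}
I(\omega)={}&V_\theta(\Delta+1,\T(\omega))-\omega V_\theta(\Delta+1,p_{11})\\
&-(1-\omega)V_\theta(\Delta+1,p_{01}).
\end{align*}
The cost of a fixed schedule is affine in the belief, so $V_\theta$ is concave in it. Hence, $I\ge0$ and $G_\theta$ is concave in $\omega$. By \eqref{shift}, the bound $V_\theta\ge V+\theta$ and Proposition \ref{known},
\[
b\ge\theta+\Delta+1-k-K.
\]
The right side is nonnegative and exceeds $\Delta-2K$. This proves (a) and shows that $G_\theta\ge-\lambda$.

For (b), we adapt \cite[Lemma 1(c)]{yao}. We claim that for $p_{01}\le y\le x\le1$ and $\alpha\in[0,1]$,
\begin{align}
&V_\theta(\Delta,\alpha x+(1-\alpha)y)\notag\\
&\quad\le\alpha V_\theta(\Delta,x)+(1-\alpha)\big(V_\theta(\Delta,y)+\lambda\big).\label{info}
\end{align}
For $\Delta\ge N$, this holds because $V_\theta(\Delta,\cdot)$ is affine on $[p_{01},1]$. Suppose that it holds at $\Delta+1$. Then $I(\omega)\le(1-\omega)\lambda$, so
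\[
G_\theta(\Delta,\omega)\le\omega G_\theta(\Delta,1)-(1-\beta)(1-\omega)\lambda.
\]
If $G_\theta(\Delta,\omega)\ge0$ and $\omega<1$, then $G_\theta(\Delta,1)>0$, and concavity gives (b) at $\Delta$.

To obtain \eqref{info} at $\Delta$, suppose first that suspension is optimal at $x$. By (b), it is optimal at $y$ too, and we use \eqref{info} at $\Delta+1$. Otherwise, transmission is optimal at $x$. We then use that $Q_\theta(\Delta,\cdot\,;1)$ is affine and that $Q_\theta(\Delta,y;1)\le V_\theta(\Delta,y)+\lambda$. Backward induction completes the proof. \qed

\emph{Proposition \ref{acoe}.} For $\beta\ge1/2$, Lemma \ref{single}(a) lets us restrict attention to policies that transmit at all ages $\Delta\ge2K+2\lambda/p_{01}$. At these ages, the bound $G_0\ge\beta p_{01}(\Delta-2K)-\lambda$ remains strictly positive as $\beta\to1$.

Observed at deliveries, the system is then a semi-Markov decision process. It has the $K$ states $(k,p_{11})$, finitely many actions (the sets of attempt ages), and holding times with geometric tails. Since $p_{11}<1$, all its transition probabilities are positive. Its average cost equation therefore has a unique solution with $h(1,p_{11})=0$, and minimizers attain the cost $g$ \cite[Chs.~8 and 11]{puterman}.

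Transmitting once per frame at slot index $k$ reaches $(k,p_{11})$ from any $(k',p_{11})$ at an expected cost bounded in terms of $K$, $\lambda$ and $1/p_{01}$. This bounds $V(k',p_{11})-V(k,p_{11})$. The same policy bounds $(1-\beta)V(1,p_{11})$. Every limit point, as $\beta\to1$ or as the parameters converge, solves the average cost equation. Uniqueness then gives convergence and continuity. At any other state, $h$ is a minimum over finitely many schedules up to the next delivery, each with cost $O(\Delta)$, so these conclusions extend to it. Finally, no policy has average cost below $\lim(1-\beta)V=g$, by the Abelian inequality between discounted and average costs. \qed

\section{Proof of Lemma \ref{speed}}
\label{appB}
Let $\Psi_a(r)=\beta^a(\omega_a+(1-\omega_a)r)$. These maps are increasing, and $R(x)=\Psi_{s(x)}R(x+s(x))$. For $\omega=\omega_a$, \eqref{fast} reads
\[
\Psi_aR(x)\ge\Psi_{a+j}R(x+j).
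\]
Both sides of \eqref{fast} are affine in $\omega$, and it holds at $\omega=1$. Hence, if it holds at one belief, it holds at all larger beliefs.

Direct calculation gives
\[
\Psi_a\Psi_cr-\Psi_c\Psi_ar=(1-\beta^a)(1-\beta^c)(\gamma_a-\gamma_c),
\]
where $\gamma_a=\omega_a/(\beta^{-a}-1)$. The numerator of $\gamma_a$ is concave in $a$, its denominator is convex, and both vanish at $a=0$. So $\gamma_a$ is non-increasing, and
\begin{equation}
\Psi_a\Psi_c\ge\Psi_c\Psi_a\qquad\text{for }a\le c.\label{swap}
\end{equation}
If $a\le b$ and $c\le b$, then
\[
(1-\beta^a)(\gamma_a-\gamma_c)\ge(1-\beta^a)(\gamma_b-\gamma_c)\ge(1-\beta^b)(\gamma_b-\gamma_c),
\]
and therefore
\begin{equation}
\Psi_ar\ge\Psi_br'\ \Longrightarrow\ \Psi_a\Psi_cr\ge\Psi_b\Psi_cr'.\label{pass}
\end{equation}
By \eqref{gaps}, $|s(x+1)-s(x)|\le1$, and both the maximum and the minimum of $\{s(x),s(x+1)\}$ are non-increasing in $x$. We use backward induction on $x$, for all $a$ at once. For large $x$, an immediate attempt leads to delivery in the first good slot, so \eqref{fast} holds. For the induction step, put $c=s(x)$ and $y=x+c$.

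\emph{Part (a).} It suffices to treat $j=1$, since the other cases follow by chaining.

\emph{Case 1: $s(x+1)=c-1$.} By \eqref{swap},
\[
\Psi_{c-1}R(x)=\Psi_{c-1}\Psi_cR(y)\ge\Psi_c\Psi_{c-1}R(y)=\Psi_cR(x+1).
\]
This is \eqref{fast} at $\omega_{c-1}\le\omega_a$.

\emph{Case 2: $s(x+1)=c$.} The induction hypothesis gives $\Psi_aR(y)\ge\Psi_{a+1}R(y+1)$. Apply \eqref{pass} with $b=a+1$.

\emph{Case 3: $s(x+1)=c+1$.} All later gaps are at most $c+1$. Using the hypothesis at $y$, then \eqref{swap}, then the hypothesis at $y+1$, we obtain
\begin{align*}
\Psi_c\Psi_cR(y)&\ge\Psi_c\Psi_{c+1}R(y+1)\ge\Psi_{c+1}\Psi_cR(y+1)\\
&\ge\Psi_{c+1}\Psi_{c+1}R(y+2).
\end{align*}
This is \eqref{fast} at $\omega_c\le\omega_a$.

\emph{Part (b).} By (a), we may assume that $\{s(x),s(x+1)\}=\{a+1,a+2\}$. If $s(x+2)=c$, apply \eqref{pass} with $b=a+2$ to the induction hypothesis at $y$.

Otherwise, \eqref{gaps} forces $c=a+2$, $s(x+1)=a+1$ and $s(x+2)\in\{a,a+1\}$. Then $R(x+2)$ equals $\Psi_aR(y)$ or $\Psi_{a+1}R(y+1)$. By (a) at $y$, it is at most $\Psi_aR(y)$ in both cases. Hence, by \eqref{swap},
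\[
\Psi_{a+2}R(x+2)\le\Psi_a\Psi_{a+2}R(y)=\Psi_aR(x).\tag*{\qed}
\]

\section{Proof of Lemma \ref{perturb}}
\label{appC}
Suppose that the next two attempts are at $x=Z_i-b$, with belief $\omega_a$, and at $Z_i$. Since $(1-\omega_a)(1-\omega_b)+\omega_a\nu_b=1-\omega_{a+b}$, the quantity to be minimized equals
\[
\lambda+F(Z_i)+(1-\omega_{a+b})D(Z_i)-\omega_a[B(x,Z_i)+\nu_bD(Z_i)].
\]
We compare $(a,b)=(d-2,d)$ with $(a,b)=(d-1,d-1)$. In both cases $0\le L-b<K$. Near the limit, the minimum in \eqref{Fj} is attained at $L$ or $L+K$. By \eqref{Fj} and \eqref{Fshift}, the bracket above is then
\[
M_ib+\nu_b(D(Z_i)-D(L))+e_b^+,
\]
where $e_b^+=\max\{e_b,0\}$ and
\[
e_b=F(L)+\nu_bD(L)-F(L+K)-\nu_{b+K}D(L+K).
\]
So the earlier attempt is better than the later one by
\begin{align}
G_i={}&M_i\alpha-\eta(D(Z_i)-D(L))\notag\\
&+\omega_{d-2}e_d^+-\omega_{d-1}e_{d-1}^+,\label{G}
\end{align}
where
\begin{align*}
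\alpha&=d\,\omega_{d-2}-(d-1)\omega_{d-1},\\
\eta&=\omega_{d-1}\nu_{d-1}-\omega_{d-2}\nu_d=\varepsilon(1-\varepsilon)\mu^{d-2}(1-\mu)^2.
\end{align*}
At $(0,\mu_0,\lambda_0)$ we have $G_i=0$, and by C1 every other choice of the first two attempts is strictly worse. Only finitely many choices compete, by Proposition \ref{acoe}. Near this point, therefore, the sign of $G_i$ decides the strictly preferred action at $(t_i,\omega_{d-2})$.

From the definition of $e_b$,
\begin{equation}
\omega_{d-2}(e_d-e_{d-1})=\eta\kappa W.\label{kink}
\end{equation}
Let $\rho$ be the right side of C2 minus its left side. In the limit problem, $D$ is concave along frame starts (see R3 in Appendix \ref{appD}), so $0<\rho\le\kappa W$ there. In particular, $\rho$ and $W$ are positive nearby. Put $U_i=\kappa W+D(L)-D(Z_i)$. Then $M_2U_1-M_1U_2=K\rho$.

On a small square centered at $(\mu_0,\lambda_0)$, consider the equations
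\begin{equation}
\alpha+\frac\eta2\Big(\frac{U_1}{M_1}+\frac{U_2}{M_2}\Big)=0,\qquad e_{d-1}=0.\label{pm}
\end{equation}
At $\varepsilon=0$, their left sides have the signs of $\mu_0-\mu$ and $\lambda-\lambda_0$, respectively. For small $\varepsilon>0$, each left side thus still has opposite signs on its own pair of opposite edges. By the Poincar\'e-Miranda theorem \cite{kulpa}, two continuous functions with this property have a common zero in the square. At this zero, \eqref{G} and \eqref{kink} give $G_i=M_i\alpha+\eta U_i$. By \eqref{pm},
\[
G_1=\frac{\eta K\rho}{2M_2}>0,\qquad G_2=-\frac{\eta K\rho}{2M_1}<0.
\]
This proves (a).

For (b), keep $\varepsilon$ and $\mu$, and lower $\lambda$ to the lower edge of the square. There $e_d$ and $e_{d-1}$ are negative if $\varepsilon$ is small. Since $\alpha$ and $\eta$ are unchanged, \eqref{G} becomes
\[
G_1=\eta\Big(\frac{K\rho}{2M_2}-\kappa W+o(1)\Big),
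\]
where $o(1)$ tends to zero with $\varepsilon$ and the size of the square. This is negative. \qed

\section{Proof of Lemma \ref{verify}}
\label{appD}
We work in the limit problem, where $\omega_a=1-\mu^a$. The \emph{gap} of an attempt is its distance from the previous attempt. For a schedule from $(t_i,\omega_{d-2})$, the previous attempt is taken to be at $t_i-d+2$, and only ages from $t_i$ on are available. We use three rules.

\emph{R1.} By \eqref{limit}, an attempt at $x$ with gap $a$ and successor $z$ saves $\omega_aB(x,z)-\lambda$, measured from the previous attempt. In an optimal schedule, this saving is nonnegative and cannot be increased by moving $x$ between its neighbors. No inserted attempt has a positive saving.

\emph{R2.} If $x$ lies after the frame start $M$ in the same frame, and $x-1$ is available, then comparison with $x-1$ gives $B(x,z)\ge\chi(a-1)M$.

\emph{R3.} Shifting a schedule by one frame adds $K\tau$ to its cost, where $\tau=\sum_i\mu^{x_i-x_0}(x_{i+1}-x_i)\ge1/(1-\mu)$. Hence, $D$ is concave along frame starts, that is, $\sigma$ is non-increasing. Also, $\sigma(M)$ is at least the value of $\tau$ for any optimal schedule from $M+K$.

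\subsection{The Case $K\ge4$}
Here $\lambda=K^2$, $\mu\approx0.767592$, $\omega_3/\omega_2=4/3$, $\chi(3)>5.2$ and $\kappa\approx1.35679$. To four decimals,
\[
\omega_1,\dots,\omega_6=.2324,\ .4108,\ .5477,\ .6528,\ .7335,\ .7955.
\]
Let $M\ge K$ be a frame start, $Z=M+K$ and $M\le x<Z$. By \eqref{F0},
\[
B(x,z)=\begin{cases}\lambda+M(z-x),&z<Z,\\ M(Z-x)+P,&z\ge Z,\end{cases}
\]
where $P=F(z)-F(Z)$. If $z>Z$, then $P\ge Z$ and $B(Z,z)=\lambda+P$.

\emph{Step (1): C1.} Let $M=M_i$. Then $\frac23\lambda\le M\le\lambda$ and $Z\ge\frac56\lambda$. Let $x\ge Z-6$ be the last attempt before $Z$, and let $z$ be its successor.

We first exclude $x=Z-1$. Its saving is negative if $z=Z$. If $z>Z$, moving it to $Z$ increases the saving.

Next, suppose that $x=Z-2$. Its gap $a$ is $1$, $2$ or $4$. If $z>Z$, insertion at $Z$ shows that $\omega_2(\lambda+P)\le\lambda$. So in all cases $P<2.2M$ and $B(x,z)<4.2M$, and R2 excludes $a=4$. Let $a\le2$. If $z=Z$, the saving is at most $2\omega_2M-\lambda<0$. If $z>Z$, moving $x$ to $Z$ increases it, because
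\[
\frac{\omega_{a+2}}{\omega_a}\ge\frac{\omega_4}{\omega_2}>\frac32\ge\frac{2M+P}{\lambda+P}.
\]

Hence, $x\le Z-3$. Then $z=Z$, since otherwise insertion at $Z$ saves at least $\frac{11}6\omega_3\lambda-\lambda>0$. The ages $Z-4$ and $Z-3$ are not both used, since $3\omega_1M<\lambda$. One of them is used, since $3\omega_3M>\lambda$. This proves C1.

\emph{Step (2): A lower bound on $W$.} After a failure at $K$, no attempt is made before $2K$. Indeed, the last such attempt would have $B(x,z)<\lambda+P$, so deleting it or moving it to $2K$ would be better. Note that $F(K)=F(2K)$. If the first attempt is at $2K$, then $W=\lambda$. If it is at $z>2K$, using the same $z$ from $2K$ gives $W\ge\omega_K(\lambda+2K)$. Hence, $W\ge W_0$, where $W_0=15.66$ for $K=4$ and $W_0=\lambda$ for $K\ge5$.

\emph{Step (3): Reduction of C2.} Put $\sigma=\sigma(Z_1)$. By R3,
\[
\omega_KD(K)=W+\mu^KK\sigma(K)\ge W_0+\mu^KK\sigma.
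\]
If $\Gamma$ is the cost in \eqref{limit} of any finite schedule from $Z_1$ to $Z_2$, then $\omega_KD(Z_1)\le\Gamma+\mu^KK\sigma$. So C2 holds if
\[
\sigma>\sigma_0:=\frac1{M_1}\Big(\frac{\Gamma-W_0}{\omega_K}-\kappa W_0\Big).
\]
Table \ref{sig} lists the gaps of the schedule that we use and the resulting bound on $\sigma_0$.

\begin{table}[t]
\centering
\caption{Verification of C2 for $K\ge4$}
\label{sig}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{c|ccccccc}
$K$&4&5&6&7&8&9&$\ge10$\\\hline
gaps&4&2,3&3,3&3,4&3,2,3&3,3,3&$3,\dots,3,r$\\
$\sigma_0<$&4.41&4.73&4.82&4.95&5.12&5.16&5.34\\
$\sigma>$&4.81&4.86&4.86&5.20&5.20&5.20&5.35
\end{tabular}
\end{table}

For $K\ge10$, the last gap is $r\in\{3,4,5\}$. Put $\ell=\lambda/Z_1>1$ and $\varphi=(3+\ell)/\omega_3$. For each $r$ we have $\varphi\omega_r-r\ge\ell\mu^r$, so
\[
\Gamma/Z_1=\varphi\omega_K-\mu^{K-r}(\varphi\omega_r-r)\le\varphi\omega_K-\ell\mu^K.
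\]
Since $M_1/Z_1=1-\ell/K$, it follows that
\[
\sigma_0(1-\ell/K)\le5.478-\ell(0.531+2\mu^K).
\]
This gives $\sigma_0<5.34$, because $0.531+2\mu^K-5.34/K>0.138$. The last inequality is checked directly for $10\le K\le13$, and holds without the term $2\mu^K$ for $K\ge14$.

\emph{Step (4): Lower bounds on $\sigma$.} First, no optimal attempt at an age $x\le1.86\lambda$ has gap $1$. Let $M\le x$ be its frame start. A nonnegative saving needs $B(x,z)>4.3\lambda$, which excludes $z=x+1$. Comparison with $x+1$ gives $\omega_1B\ge\omega_2(B-M)$, so $B<2.31M<4.3\lambda$, a contradiction.

Take the schedule from $Z_2$ that always chooses the latest optimal next attempt. Its $\tau$ is a weighted mean of the numbers $a/\omega_a$ over its gaps, with weights $\mu^{x_i-x_0}-\mu^{x_{i+1}-x_0}$. These numbers increase with $a$. For $a=1,\dots,4$, they exceed $4.3027$, $4.8685$, $5.4770$ and $6.12$. The gaps equal to $1$ have total weight at most $\mu^{\lfloor1.86\lambda\rfloor-Z_2}$. The exponent is $9$ for $K=4$, $16$ for $K=5$, and at least $30$ for $K\ge6$. By R3, this proves the last row of Table \ref{sig} for $K\le6$.

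For $K\ge7$, consider the frame that starts at $M=Z_2=\lambda$. We claim that a failure at age $y$, with $M\le y\le M+K-7$, is followed by a gap of at least $3$. Suppose that the next attempt is at $y+2$. An attempt at $y+2$ or $y+4$ with gap $2$ must have $B<4M$. Otherwise, $\omega_3(B-M)\ge\omega_2B$, and the next slot would be optimal too. By the formula for $B$, the attempt at $y+2$ is therefore followed by one at $y+4$, and the latter has $B=3M$. Replacing these two attempts by one at $y+3$ leaves the cost unchanged, because
\[
3M(1+\mu^2+\mu^4)=4M(1+\mu^3).
\]
This contradicts the choice of the schedule and proves the claim.

The first gap is thus at least $3$, so $\tau>4.868+0.608\,\omega_3>5.20$. For $K\ge10$, either the first two gaps are at least $3$ and $\tau>4.868+0.608\,\omega_6>5.35$, or the first gap is at least $4$ and $\tau>4.868+1.25\,\omega_4>5.35$. This completes Table \ref{sig} and proves C2.

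\emph{Step (5): The statement for $K=6$.} Step (4) excludes gap $1$ after ages $24$ and $30$. Consider a failure at $M\in\{6,12,18\}$, so that $\lambda\ge2M$. Suppose that there is an attempt strictly between $M$ and $Z=M+6$. Let the last one be at $Z-j$ with gap $a$, where $a+j\le6$. If $z=Z$, its saving is at most $1.65M-\lambda<0$. If $z>Z$, moving it to $Z$ is better, because
\[
\frac{jM+P}{\lambda+P}\le\max\Big\{1,\frac{j+1}3\Big\}<\frac{\omega_6}{\omega_{6-j}}\le\frac{\omega_{a+j}}{\omega_a}.
\]
So there is no such attempt. The age $Z$ is used, since $\omega_6(36+12)>36$.

\subsection{The Case $K=3$}
Here $\lambda=54$, $\mu\approx0.96768976$, $1/(1-\mu)\approx30.94994$ and $\kappa=8\mu^8>6.15$. For a frame start $M$, \eqref{F0} gives $F(M+3)-F(M+j)=(3-j)M-27$ for $j=0,1,2$, and
\begin{gather*}
B(M,M+3)=3M+27,\qquad B(M,M+6)=6M+9,\\
B(M,M+9)=9M.
\end{gather*}

\emph{Step (1): Attempts inside a frame.} An optimal attempt at $M+j$, $j\in\{1,2\}$, with gap $a$ satisfies
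\begin{equation}
\max\Big\{\frac{54}{\omega_a},\chi(a\!-\!1)M\Big\}\le B\le\frac{((3\!-\!j)M-27)\,\omega_{a+3-j}}{\mu^a\omega_{3-j}}.\label{star}
\end{equation}
The lower bounds are R1 and R2. The upper bound follows by moving the attempt to $M+3$, or by deleting it if its successor is $M+3$. We draw four consequences.

(i) No attempt is made at $M+2$ for $M\le75$. If $a\le5$, the upper bound gives $\omega_aB<48$. If $a\ge6$, \eqref{star} requires $1-27/M\ge\mu\omega_{a-1}/\omega_{a+1}\ge\mu\omega_5/\omega_7>0.71$, which is false.

(ii) No attempt is made at $M+1$ with $M\le21$ and $a\le13$, since the upper bound gives $\omega_aB<49$.

(iii) For $M\ge54$, the successor of $M$ or $M+1$ comes before $M+12$. Otherwise, insertion at $M+6$ saves at least $369\,\omega_5-54>0$.

(iv) An attempt at $M+1$ with $54\le M\le66$ has $5\le a\le8$, and $a\ne7$ if $M\le63$. To see this, note that (i) and (iii) leave only $B\le6M+15$ or $B\in\{8M,9M+9\}$. Since $\chi(8)>9.3$, we get $a\le8$. For $a\le4$, \eqref{star} gives $\omega_aB<42$. For $a=7$ and $M\le63$, it gives $6.74M\le B\le5.07(2M-27)<8M$, which none of these values satisfies.

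\emph{Step (2): Attempts at frame starts.} Suppose that the frame start $z=x+a$ is an optimal successor of the frame start $x$. By R3, $D(x)\le D(z)-a\sigma(z)$, so $\omega_aD(z)\ge B(x,z)+a\sigma(z)$. Comparison with the successor $z+3$ gives
\[
3z-27\ge\mu^a\big(\omega_3D(z)-3\mu^3\sigma(z)\big).
\]
Since $a\omega_3/\omega_a\ge3$ and $\sigma(z)\ge1/(1-\mu)$, we obtain
\begin{equation}
3z-27\ge\mu^a\Big[\frac{\omega_3B(x,z)}{\omega_a}+\frac{a\omega_3/\omega_a-3\mu^3}{1-\mu}\Big].\label{dia}
\end{equation}
This inequality fails for all the pairs in Table \ref{pairs}.

\begin{table}[t]
\centering
\caption{The two sides of \eqref{dia}}
\label{pairs}
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{c|cccc|cc|cc}
$x$&9&9&9&9&54&54&57&57\\
$z$&12&15&18&21&57&60&60&63\\\hline
left $=$&9&18&27&36&144&153&153&162\\
right $>$&56&38&35&36.3&179&154.3&187&162.1
\end{tabular}
\end{table}

\emph{Step (3): C1.} Let $t\in\{54,57\}$. By (i), (iii), (iv) and Table \ref{pairs}, the only optimal successor of $t$ is $t+9$.

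The same holds for the successor of $t+1$. Ages above $t+9$ are excluded by (i), (iii) and (iv). If some $z<t+9$ were optimal, then
\[
F(z)-F(t+9)\le\mu^{-t-1}\big[\mu^{t+9}D(t+9)-\mu^zD(z)\big].
\]
The left side is negative, so this would remain true with $\mu^{-t}$ in place of $\mu^{-t-1}$. Then $z$ would be an optimal successor of $t$, which it is not.

Now consider the first attempt from $(t,\omega_7)$. It comes before $t+6$, since $\omega_7(6t+9)>54$. By (i) and (iv), it is not at $t+2$, $t+4$ or $t+5$. The age $t$ is strictly better than $t+3$ if
\begin{equation}
\mu^7\big(\omega_3D(t)-3\mu^3\sigma(t)\big)<3t-27.\label{last}
\end{equation}
By R3, $\omega_9D(t)\le9t+9\mu^9\sigma(t)$, so the left side of \eqref{last} is at most $2.623t-0.209\,\sigma(t)$. R3 also gives $\sigma(57)>30.9$. Since the first gap from $57$ is $9$, it gives $\sigma(54)\ge9+\mu^9/(1-\mu)>32$. Thus, \eqref{last} holds for both values of $t$, and C1 follows.

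\emph{Step (4): C2.} By (i), (ii) and Table \ref{pairs}, an optimal successor $z$ of $9$ is at least $24$. We have $F(9)=F(12)$, so using the same $z$ from $12$ gives $W\ge\omega_3B(9,24)=144\,\omega_3$. Hence, $\kappa W>83$.

Next, we bound $D$ from below. We have $F(x)\ge f(x):=x(x-21)/2$, with equality at frame starts. In \eqref{limit}, each $F(x_i)$ with $i\ge1$ has a positive coefficient. So replacing $F$ by $f$ can only lower the cost of a schedule from a frame start. Put
\[
m_a=\frac{\sum_{j<a}j\mu^j}{\sum_{j<a}\mu^j},\quad
\phi_a(y)=\frac{54+a\big(y-m_a+\frac{a-21}2\big)}{\omega_a},
\]
where the sums start at $j=0$. Then
\[
54+f(x+a)-f(x)=(1-\mu)\sum_{j<a}\mu^j\phi_a(x+j).
\]
Let $J$ have distribution $\mathbb P(J=j)=(1-\mu)\mu^j$, $j\ge0$, and define
\[
\psi(y)=\min_{a\ge1}\phi_a(y)-\frac{y-10}{1-\mu},\quad
X(x)=D(x)-\frac{x+\E J-10}{1-\mu}.
\]
Summing over the gaps of a schedule gives $X(x)\ge\E\psi(x+J)$ at every frame start $x$.

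The function $\psi$ is concave. It is non-decreasing because $a/\omega_a\ge1/(1-\mu)$. Table \ref{psi} gives lower bounds on it at seven knots $y_i$. Since $m_a<30$, only $a<100$ needs to be examined. So $\psi$ lies above the linear interpolation $\hat\psi$ of these bounds, continued as a constant. If $c_i$ is the slope of $\hat\psi$ on $[y_i,y_{i+1}]$ and $x$ is a knot, then
\[
\E\hat\psi(x+J)=\hat\psi(x)+\frac{\mu}{1-\mu}\sum_{y_i\ge x}c_i(\mu^{y_i-x}-\mu^{y_{i+1}-x}).
\]
This gives $X(9)>309$ and $X(99)>597$.

\begin{table}[t]
\centering
\caption{Lower bounds on $\psi$}
\label{psi}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{c|ccccccc}
$y$&9&24&39&66&99&150&270\\\hline
minimizing $a$&19&12&10&7&6&5&4\\
$\psi(y)>$&146&262&340&442&536&647&840
\end{tabular}
\end{table}

Finally, let $v=\sigma(63)-1/(1-\mu)\ge0$ be the slope of $X$ between $63$ and $66$. By R3, $\omega_6D(63)\le B(63,69)+6\mu^6\sigma(63)$, which gives $X(63)\le449+27.55v$. By concavity,
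\[
597<X(99)\le X(63)+36v\le449+63.55v,
\]
so $v>2.32$. Therefore,
\begin{align*}
D(63)-54\sigma(63)-D(9)&=X(63)-54v-X(9)\\
&<449-26.45\cdot2.32-309\\
&<79<\kappa W.
\end{align*}
This is C2. \qed

\end{document}
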